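# A SQUARE ROOT TAIL THRESHOLD FOR CUBE ROOT DECONVOLUTION ON THE WHOLE LINE

Claude

*Autonomous unpublished manuscript*

*We consider deconvolution with a known density on $[0,\infty)$ that jumps at zero and has a bounded, integrable derivative on $(0,\infty)$. At points where the unknown distribution has a continuous positive density, the isotonic inverse estimator has a cube root limit, provided that distribution has a finite left endpoint. A modified estimator is shown to have the same limit whenever one of the two tails, left or right, is $O(e^{-c\sqrt x})$. For unimodal densities the threshold is exact: beyond it, there is a smooth convolution density for which the local minimax risk has no polynomial rate. For polynomial and stretched exponential tails, a series test determines which sequences occur as lower bounds.*

*AMS subject classifications.* Primary 62G05; secondary 62G20, 62C20.

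*Key words and phrases.* Convex minorant, cube root asymptotics, deconvolution, logarithmic integral, minimax lower bound.

**1. Introduction.** A quantity of interest is often recorded only after a positive random delay has been added to it. If the quantity has a smallest possible value, its distribution can be recovered by starting there and working to the right. Many common distributions have no such value. We ask what can take its place.

More precisely, we observe $Z_i=X_i+Y_i$, $1\le i\le n$, where all $X_i$ and $Y_i$ are independent. The $X_i$ have an unknown distribution function $F$ on $\mathbb R$, and the $Y_i$ have a known density $k$, the *kernel*. The observations have density $g=k*dF$ and distribution function $G=k*F$. All kernels in this paper satisfy the following condition.

CONDITION 1. The density $k$ vanishes on $(-\infty,0)$, $k(0)>0$, and
$$k(x)=k(0)\Big(1+\int_0^x l(u)\,du\Big),\qquad x\ge0,$$
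where $l$ is bounded and integrable. We put $l=0$ on $(-\infty,0)$.

Throughout, $x_0$ is a point near which $F$ has a continuous, strictly positive derivative $f$. For $F$ with a finite left endpoint, van Es, Jongbloed and van Zuijlen (1998) construct an isotonic inverse estimator $\tilde F_n$ with
$$n^{1/3}\Big(\frac{k(0)^2}{4f(x_0)g(x_0)}\Big)^{1/3}\big(\tilde F_n(x_0)-F(x_0)\big)\to_{\mathscr D}\mathcal Z.\tag{1}$$
Here $\mathcal Z$ maximizes $W(t)-t^2$, and $W$ is a standard two-sided Wiener process. They need $l$ only to be locally bounded. Their estimator is based on the solution $p$ of $p*k(x)=x_+$, and their Remark 3 notes that an infinite left tail of $F$ would require control of the growth of $p$. In general $p$ grows exponentially. Anevski (2026), who treats dependent data and decreasing kernels, keeps the left endpoint.

We measure the lighter of the two tails of $F$ by
$$\tau(T)=\min\Big\{\sup_{x\ge T}P(x\le X\le x+1),\ \sup_{x\ge T}P(x\le -X\le x+1)\Big\}.$$

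CONDITION 2. There is a $c>0$ such that $\tau(T)\le e^{-c\sqrt T}$ for all large $T$.

This holds if either $F(-x)$ or $1-F(x)$ is $O(e^{-c\sqrt x})$, whatever the other tail does. In Section 2 we define an isotonic estimator that uses no information about the tails. Theorem 1 shows that under Condition 2 it satisfies (1) for every kernel. In particular, a light right tail is enough, although the delays are positive.

For lower bounds, suppose that $F$ has a density $f$. Let $\mathcal N(F)$ be the set of distribution functions with a density $f_1$ such that $|f_1-f|\le f/2$. The local minimax risk is
$$R_n(k,F)=\inf_{\theta_n}\ \sup_{F_1\in\mathcal N(F)}E_{F_1}|\theta_n-F_1(x_0)|,$$
where the infimum is over all estimators. For unimodal $f$ we obtain a dichotomy. If Condition 2 holds, then $R_n(k,F)=O(n^{-1/3})$ for every kernel. If it fails, there is a kernel, infinitely differentiable on $[0,\infty)$, for which $R_n(k,F)$ is not $O(n^{-\gamma})$ for any $\gamma>0$.

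Theorem 3 says how slow the convergence can then be. For the Cauchy distribution, for example, every kernel gives $R_n=o((\log n)^{-2})$, and some kernel gives $R_n\ge(\log n)^{-2}(\log\log n)^{-3}$ for all large $n$.

The obstruction comes from zeros of the characteristic function of $k$. Fourier methods for distribution functions, as in Fan (1991) and Dattner, Goldenshluger and Juditsky (2011), assume that there are none. For densities, Devroye (1989) proves consistency when the zeros form a null set. Hall and Meister (2007) show that periodic zeros can slow the rate, and Delaigle and Meister (2011) recover the usual rate from a finite left endpoint.

Closest to our question is Belomestny and Goldenshluger (2021); see also Goldenshluger and Kim (2021). They show that sufficiently many moments of $X$ restore the usual rate. They assume that the error transform is analytic in a strip, with zeros of fixed multiplicities on finitely many arithmetic progressions. Our main results make no assumption on the zeros beyond what Condition 1 implies. In this generality even the existence of all moments of $X$ and $Y$ is not enough.

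**2. An isotonic inverse estimator on the line.** For a function or measure $u$, write $\hat u(s)=\int e^{-sx}u(dx)$. Condition 1 gives
$$\int l=-1,\qquad s\hat k(s)=k(0)(1+\hat l(s)),\qquad g=k(0)(F+l*F).$$
Iterating the last identity once yields
$$F=k(0)^{-1}(g-l*g)+l*l*F.\tag{2}$$
For $F$ with a left endpoint, iterating indefinitely leads to the function $p$. We stop at (2) and insert a pilot estimator in the last term.

Since $l\in L^2$, the weight $w(\xi)=|\hat l(i\xi)|^2+(1+\xi^2)^{-1}$ is integrable. Put
$$\operatorname{dist}(G_1,G_2)=\|G_1-G_2\|_\infty+\Big(\int\big|\widehat{dG_1}(i\xi)-\widehat{dG_2}(i\xi)\big|^2w(\xi)\,d\xi\Big)^{1/2}.$$
Let $G_n$ be the left continuous empirical distribution function of the $Z_i$. Let $F_n^\circ$ minimize $\operatorname{dist}(k*F_1,G_n)$ over all distribution functions $F_1$, to within $1/n$. This is a minimum distance estimator in the spirit of Deely and Kruse (1968). It can be chosen measurably from a countable weakly dense family. Uniformly in $F$,
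$$E\operatorname{dist}(k*F_n^\circ,G)\le2E\operatorname{dist}(G_n,G)+n^{-1}\le Cn^{-1/2}.\tag{3}$$

Define
$$H_n(x)=k(0)^{-1}(G_n-l*G_n)(x)+\int_0^x l*l*F_n^\circ(u)\,du .$$
By (2), the same expression with $G$ and $F$ in place of $G_n$ and $F_n^\circ$ is a primitive $H$ of $F$. From now on, $\tilde F_n$ denotes the right derivative of the greatest convex minorant of $H_n$ on all of $\mathbb R$.

The ratio $H_n(x)/x$ tends to $0$ at $-\infty$ and to $1$ at $+\infty$. Hence the minorant is finite and $\tilde F_n$ is a distribution function. For $0<y<1$, the lower semicontinuous function $H_n(x)-yx$ has a smallest minimizer $S_n(y)$, and
$$\tilde F_n(x)<y\iff S_n(y)>x.\tag{4}$$
We will use the decomposition
$$H_n(x)=H(x)+V_n(x)+\int_0^xD_n(u)\,du,\tag{5}$$
where
$$V_n=k(0)^{-1}\big(G_n-G-l*(G_n-G)\big),\qquad D_n=l*l*(F_n^\circ-F).$$
The main task is to show that $D_n=o_P(n^{-1/3})$ near $x_0$.

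**3. The transform of the kernel.** We use the following classical fact; see Garnett (1981), Section II.4. Let $\Phi\not\equiv0$ be bounded and analytic in $\operatorname{Re}s>0$, and continuous up to the boundary. Then $\log|\Phi(i\xi)|$ is locally integrable, and
$$\log|\Phi(s)|\le\int P_s(\xi)\log|\Phi(i\xi)|\,d\xi,\qquad P_s(\xi)=\frac{\operatorname{Re}s}{\pi|s-i\xi|^2}.\tag{6}$$

Following Ingham (1934), we also fix a function $\phi_0$ whose Fourier transform is supported in $[-1,1]$ and which satisfies
$$0\le\phi_0\le1=\phi_0(0),\qquad|\phi_0'|\le1,\qquad\phi_0(x)+|\phi_0'(x)|\le Ce^{-|x|^{2/3}}.\tag{7}$$
An example is $\prod_j(\sin(c_jx)/(c_jx))^2$, with $c_j$ proportional to $j^{-4/3}$ and $\sum c_j=1/2$. This product is $O(e^{-c|x|^{3/4}})$, and its derivative is controlled by $\phi_0'^2\le2\|\phi_0''\|_\infty\phi_0$.

Choose $a>0$ and $b>3a$ such that $\hat k(i\xi)\ne0$ for $|\xi|\le2a$ and $|\hat l(i\xi)|\le1/2$ for $|\xi|\ge b-a$. For $t\ge0$ put
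$$B_t=\{\xi\in[0,a+b]:|\hat k(i\xi)|<e^{-t}\},\qquad U_t=[0,a+b]\setminus B_t,$$
and let $m(t)$ be the Lebesgue measure of $B_t$. For large $t$ we have $B_t\subset[2a,b-a]$. Since $k$ vanishes on the negative half line, the fact above applies to $\hat k$ and gives
$$\int_0^\infty m(t)\,dt=\int_0^{a+b}\log\frac1{|\hat k(i\xi)|}\,d\xi<\infty.\tag{8}$$
As $m$ is nonincreasing, $m(t)=o(1/t)$.

In the next two lemmas, $F$ and $F_1$ are arbitrary distribution functions, and the constants do not depend on them. We write
$$\Delta=F_1-F,\qquad\nu=d\Delta,\qquad\varepsilon=\operatorname{dist}(k*F_1,k*F).$$
By the definitions,
$$\|\hat\nu(i\,\cdot)\|_{L^2(U_t)}\le C\varepsilon e^t.\tag{9}$$

LEMMA 1. *Let $J(x)=\int_{ia}^{ib}\hat\nu(s)e^{sx}s^{-1}\,ds$. Then $|l*l*\Delta(x)|\le|J(x)|+C\varepsilon$ for all $x$. Consequently, for $t\ge0$,*
$$\|l*l*\Delta\|_\infty\le C\Big(\varepsilon e^t+\int_{B_t}|\hat\nu(i\xi)|\,d\xi\Big)\le C'\big(\varepsilon e^t+m(t)\big).\tag{10}$$

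PROOF. Take a Schwartz function $\rho$ such that $\hat\rho(i\xi)$ equals $1$ near $\xi=0$ and vanishes for $|\xi|\ge a$. Since $\hat k(i\xi)\neq0$ on $[-a,a]$, Wiener's lemma gives $\rho=u*k$ for some $u\in L^1$. Hence $\|\rho*\Delta\|_\infty\le C\varepsilon$.

The function $\Delta-\rho*\Delta$ is integrable, with transform $(1-\hat\rho)\hat\nu/s$. By Fourier inversion,
$$l*l*(\Delta-\rho*\Delta)(x)=\frac1{2\pi i}\int_{-i\infty}^{i\infty}\hat l(s)^2(1-\hat\rho(s))\hat\nu(s)e^{sx}\,\frac{ds}s .$$
For $s=i\xi$ with $|\xi|\notin[a,b]$, the quotient $(1-\hat\rho)/(s\hat k)$ is bounded. There the integrand is at most $Cw|\hat k\hat\nu|$ in modulus, and the Cauchy–Schwarz inequality bounds its integral by $C\varepsilon$. For $|\xi|\in[a,b]$ we have $\hat\rho=0$ and
$$(\hat l^2-1)\hat\nu/s=(\hat l-1)\hat k\hat\nu/k(0).$$
So $\hat l^2$ can be replaced there by $1$, at a cost of $C\varepsilon$. What remains has modulus at most $|J(x)|/\pi$. Finally, (10) follows from (9) and $|\hat\nu|\le2$. □

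By itself, (10) gives only a logarithmic rate. One light tail allows us to move the path of integration in $J$ away from the set $B_t$. In the following lemma only $F$ needs to have such a tail.

LEMMA 2. *For each $M<\infty$ there are $C$ and $t_0$ such that, for $t\ge t_0$ and $T\ge2$,*
$$\sup_{|x|\le M}|l*l*\Delta(x)|\le Ce^{20Tm(t)}\delta^{9/10},\qquad\delta=\varepsilon e^t+\tau(T)^{1/2}+e^{-\sqrt T}.$$

PROOF. The left-hand side is at most $\|l\|_1^2$. In view of this and Lemma 1, we may assume $\delta\le1$ and $m(t)>0$, and it suffices to bound $J$. We use the closeness of $k*F_1$ and $k*F$ only through (9). Reflecting both distributions in the origin preserves (9) and replaces $J(x)$ by $\overline{J(-x)}$. We may therefore assume that the minimum defining $\tau(T)$ is attained by the left tail.

We first remove that tail from $\nu$. Let $\phi(x)=2\phi_0(cx)$, with $c\le a$ so small that $\phi\ge1$ on $[-1,1]$. Splitting the integral at $-T$ and using (7) gives
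$$\phi*dF(x)\le C\big(\tau(T)+e^{-2\sqrt T}\big),\qquad x\le1-2T.$$
Since $\int\phi*dF=\int\phi$, the norm of $\phi*dF$ in $L^2(-\infty,1-2T)$ is at most $C\delta$. Moreover $[0,a]\subset U_t$, so (9) and Plancherel's theorem give $\|\phi*\nu\|_2\le C\delta$. Thus
$$\|\phi*d(F+F_1)\|_{L^2(-\infty,1-2T)}\le C\delta .$$

Let $\nu_0$ be the restriction of $\nu$ to $(-\infty,-2T)$, and put $\nu_1=\nu-\nu_0$ and $c_1=(1+a+b)^{-1}$. The function $1_{[0,c_1]}*\nu_0$ vanishes to the right of $1-2T$, and its modulus is at most $\phi*d(F+F_1)$. Its $L^2$ norm is therefore at most $C\delta$. The Fourier transform of $1_{[0,c_1]}$ is bounded away from zero on $[0,a+b]$. Hence
$$\|\hat\nu_0(i\,\cdot)\|_{L^2(0,a+b)}\le C\delta,\qquad\|\hat\nu_1(i\,\cdot)\|_{L^2(U_t)}\le C\delta.\tag{11}$$
In particular, $\nu_0$ contributes at most $C\delta$ to $J$.

The function $\Phi(s)=\frac12e^{-2Ts}\hat\nu_1(s)$ is analytic in the right half plane, continuous up to the boundary and bounded by $1$. Put $\sigma=10m(t)$, and let $\Gamma$ be the polygonal path through $ia$, $\sigma+ia$, $\sigma+ib$ and $ib$.

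Consider $s\in\Gamma$ with $\operatorname{Re}s>0$. The points at distance at least $a$ from $\operatorname{Im}s$ have $P_s$-mass at most $\sigma/a$. They include the complement of $[0,a+b]$. If $s$ is on a horizontal side, they also include $B_t$. If $s$ is on the vertical side, $B_t$ has mass at most $m(t)/(\pi\sigma)=1/(10\pi)$. So for large $t$,
$$\alpha_s:=\int_{U_t}P_s(\xi)\,d\xi\ge9/10 .$$
Put $A(s)=\int_{U_t}P_s(\xi)|\Phi(i\xi)|\,d\xi$, so that $A(s)\le\alpha_s$. By (6), the bound $|\Phi|\le1$ and Jensen's inequality,
$$|\Phi(s)|\le\big(A(s)/\alpha_s\big)^{\alpha_s}\le\big(\tfrac{10}9A(s)\big)^{9/10}.$$

By (11), the integral of $A$ over the vertical side is at most $C\delta$. On the horizontal sides, $A(s)\le C\delta\|P_s\|_2\le C\delta(\operatorname{Re}s)^{-1/2}$. Hölder's inequality now gives $\int_\Gamma|\Phi|\,|ds|\le C\delta^{9/10}$. By Cauchy's theorem, the contribution of $\nu_1$ to $J(x)$ is
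$$2\int_\Gamma\Phi(s)e^{(2T+x)s}s^{-1}\,ds .$$
For $|x|\le M$ its modulus is at most $Ce^{2T\sigma}\delta^{9/10}$. □

The next lemma shows that (8) is the only restriction on how large $m$ can be, even among small relative perturbations of a smooth decreasing density. Consider a density
$$v(x)=c(1+x)^{-3}e^{-\psi(x)}1_{[0,\infty)}(x),\qquad\int_1^\infty\psi(x)x^{-3/2}\,dx<\infty,\tag{12}$$
where $\psi\in C^\infty[0,\infty)$ is nonnegative, nondecreasing and concave. For instance, $\psi(x)=(1+x)^\gamma$ is allowed for $0\le\gamma<1/2$.

LEMMA 3. *Let $v$ be as in* (12), *let $\eta>0$, and let $\kappa_1\ge\kappa_2\ge\cdots>0$ be summable. There are a number $\omega\ge1$ and a kernel $k$ satisfying Condition 1, with $k\in C^\infty[0,\infty)$ and $|k-v|\le\eta v$, such that for all $j$,*
$$|\hat k(i\xi)|\le2e^{-j}\qquad\text{if }|\xi-\omega|\le\kappa_j\text{ or }|\xi+\omega|\le\kappa_j.$$

The proof is in the Appendix.

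**4. Asymptotic results.** We begin with the estimator of Section 2 and then turn to lower bounds for all estimators.

THEOREM 1. *Let $k$ satisfy Condition 1. For every $F$, $\tilde F_n(x)\to F(x)$ in probability at each continuity point $x$ of $F$. Suppose further that $F$ has a continuous, strictly positive derivative near $x_0$, and that one of the following holds:*

(i) *$F$ satisfies Condition 2;*

(ii) *$k$ has all moments and is determined by them among distributions on $[0,\infty)$, and $\tau(T)=O(T^{-\alpha})$ for every $\alpha$;*

(iii) *the characteristic function of $k$ has no zeros.*

*Then* (1) *holds. If moreover $F$ has a density, then $R_n(k,F)=O(n^{-1/3})$.*

PROOF. Take $t=(\log n)/20$ and write $m_n=m(t)$. By (8),
$$m_n=o(1/\log n),\qquad\sum_n m_n/n<\infty.\tag{13}$$
By (3) and (10), $E\|D_n\|_\infty\le C(n^{-9/20}+m_n)\to0$. Also $\|V_n\|_\infty\to0$ in probability.

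Let $F$ be continuous at $x$, and let $F(x)<y<1$. For some $h>0$, the slope of $H(u)-yu$ is bounded above by a negative constant on $(-\infty,x+h]$. By (5), $P(S_n(y)>x)\to1$. The case $0<y<F(x)$ is symmetric, so (4) gives consistency.

Now put $e_n=E\sup_{|x-x_0|\le1}|D_n(x)|$. Lemma 2, (3) and Jensen's inequality give, for large $n$ and all $T\ge2$,
$$e_n\le Ce^{20Tm_n}\big(n^{-1}+\tau(T)+e^{-\sqrt T}\big)^{2/5}.\tag{14}$$
We claim that $e_n=o(n^{-1/3})$ in each of the three cases.

In case (i) we may assume $c\le1$ in Condition 2. Take $T=(c^{-1}\log n)^2$. Then $Tm_n=o(\log n)$ by (13), so $e_n\le n^{-2/5+o(1)}$.

In case (ii), $\xi\mapsto\hat k(i\xi)$ is infinitely differentiable. If it vanished to infinite order at some $\xi$, then $k(x)(1+\cos\xi x)$ would be another density with the same moments. Hence its zeros in $[0,a+b]$ are finite in number and have order at most some $N\ge1$. This gives $m(t)\le Ce^{-t/N}$. With $T=n^{1/(20N)}$, (14) yields $e_n=O(n^{-2/5})$.

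In case (iii), $m_n=0$ for large $n$, and the bound on $E\|D_n\|_\infty$ suffices.

The limit law now follows by the switching argument of van Es, Jongbloed and van Zuijlen (1998). Since $g$ is bounded, the maximal inequality for intervals [van der Vaart and Wellner (1996), Theorem 2.14.1] gives
$$E\sup_{|x-u|\le h}|(G_n-G)(x)-(G_n-G)(u)|\le C\sqrt{h/n},$$
uniformly in $u$. As $l$ is integrable,
$$E\sup_{|x-x_0|\le h}|V_n(x)-V_n(x_0)|\le C\sqrt{h/n}.\tag{15}$$

Fix $z\in\mathbb R$, and put $y_n=F(x_0)+zn^{-1/3}$ and $S_n=S_n(y_n)$. By convexity,
$$H(x)-H(x_0)-F(x_0)(x-x_0)\ge c\min\{|x-x_0|^2,|x-x_0|\}$$
for all $x$. Thus (5) implies $S_n\to x_0$ in probability. For $|x-x_0|\le1$, the terms involving $z$ and $D_n$ are at most $(|z|+1)n^{-1/3}|x-x_0|$, on an event whose probability tends to one. On that event and for large $j$, the inequalities $2^{j-1}<n^{1/3}|S_n-x_0|\le\min(2^j,n^{1/3})$ force
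$$|V_n(S_n)-V_n(x_0)|\ge c'4^jn^{-2/3}.$$
By (15), this has probability at most $C2^{-3j/2}$. Hence $n^{1/3}(S_n-x_0)=O_P(1)$.

This variable minimizes the process
$$u\mapsto n^{2/3}\big(H_n(x_0+un^{-1/3})-H_n(x_0)-y_nun^{-1/3}\big).$$
On compact sets, the contribution of $D_n$ to this process is $o_P(1)$. The contribution of $l*(G_n-G)$ is $O_P(n^{-1/6})$, because its derivative $l*d(G_n-G)$ has mean absolute value at most $\|l\|_\infty n^{-1/2}$. The density $g=k(0)(F+l*F)$ is continuous at $x_0$, and it is positive there since $k(0)>0$ and $f(x_0)>0$. The usual limit of the local empirical process therefore shows that the process converges in distribution, uniformly on compact sets, to
$$\tfrac12f(x_0)u^2+k(0)^{-1}g(x_0)^{1/2}W(u)-zu .$$
By the argmin theorem [van der Vaart and Wellner (1996), Theorem 3.2.2 and Example 3.2.14] and Brownian scaling,
$$n^{1/3}(S_n-x_0)\to_{\mathscr D}\frac z{f(x_0)}+\Big(\frac{4g(x_0)}{k(0)^2f(x_0)^2}\Big)^{1/3}\mathcal Z .$$
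The law of $\mathcal Z$ is continuous and symmetric, so (4) gives (1).

For the risk bound, take $\theta_n=(H_n(x_0+h)-H_n(x_0))/h$ with $h=n^{-1/3}$. The densities in $\mathcal N(F)$ are uniformly bounded near $x_0$. By (5) and (15),
$$R_n(k,F)\le Cn^{-1/3}+\sup_{\mathcal N(F)}e_n.\tag{16}$$
Every member of $\mathcal N(F)$ has tail function at most $3\tau/2$, so our bounds on $e_n$ are uniform over $\mathcal N(F)$. □

REMARK 1. If $k$ is nonincreasing on $[0,\infty)$, then $-l$ is a probability density and $|\hat l(i\xi)|<1$ for $\xi\neq0$. So (iii) holds, and no tail condition is needed. This applies to the densities $v$ in (12).

For the lower bounds we perturb $F$ at frequencies near the number $\omega$ of Lemma 3. For $0<\kappa\le1$ and an integer $N\ge1$, put
$$\phi(x)=\phi_0\big(\kappa(x-x_0)/N\big)^N,\qquad\Psi_{\kappa,N}=\phi+|\phi'|.$$
The Fourier transform of $\phi$ is supported in $[-\kappa,\kappa]$. With $y=\kappa(x-x_0)/N$,
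$$\Psi_{\kappa,N}(x)\le\phi_0(y)^{N-1}\big(\phi_0(y)+|\phi_0'(y)|\big)\le2.\tag{17}$$

LEMMA 4. *Let $k$ be a kernel given by Lemma 3, and let $F$ have density $f$. There are $c>0$ and $n_0$ with the following property. Let $n\ge n_0$, let $\kappa\le\min(1,\kappa_j)$ for some $j\ge5\log n$, and let $0<T\le n$ and $0<\gamma\le1$. If*
$$\gamma\Psi_{\kappa,N}(x)\le f(x)\ \text{ for }|x-x_0|\le T+1,\qquad\int_{|x-x_0|>T}\Psi_{\kappa,N}(x)\,dx\le n^{-2},\tag{18}$$
*then $R_n(k,F)\ge c\gamma$.*

PROOF. Let $\chi$ equal $1$ for $|x-x_0|\le T$, vanish for $|x-x_0|\ge T+1$, and be linear in between. Put
$$\Delta_0(x)=\frac\gamma{4\omega}\phi(x)\cos\big(\omega(x-x_0)\big),\qquad\Delta=\chi\Delta_0 .$$
Then $|\Delta_0|+|\Delta_0'|\le\gamma\Psi_{\kappa,N}/2$. By (18), $F+\Delta\in\mathcal N(F)$ and $\|\Delta'-\Delta_0'\|_1\le n^{-2}$. In particular $\|\Delta_0'\|_1\le2$.

The Fourier transform of $\Delta_0'$ is supported within distance $\kappa$ of $\pm\omega$. Lemma 3 and Fourier inversion give $\|k*\Delta_0'\|_\infty\le Cn^{-5}$. Splitting the integral at $|x-x_0|=n^3$, we obtain
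$$\|k*\Delta'\|_1\le2n^3\|k*\Delta_0'\|_\infty+n^{-2}+P(Y>n^3-n-1)\le Cn^{-2}.$$
So the laws of the sample under $F$ and $F+\Delta$ have total variation distance at most $C/n$. Le Cam's two-point bound gives $R_n(k,F)\ge\frac12\Delta(x_0)(1-C/n)$, and $\Delta(x_0)=\gamma/(4\omega)$. □

THEOREM 2. *Let $F$ have a density $f$ such that*
$$\liminf_{T\to\infty}\ T^{-1/2}\log\frac1{\inf_{|x|\le T}f(x)}=0.\tag{19}$$
*For every $v$ as in* (12) *and every $\eta>0$, there is a kernel $k\in C^\infty[0,\infty)$ satisfying Condition 1 and $|k-v|\le\eta v$ for which*
$$\limsup_{n\to\infty}\frac{\log R_n(k,F)}{\log n}=0 .$$

PROOF. Choose $L\ge1$ with $\phi_0\le e^{-1}$ outside $[-L,L]$. By (19), for each $r\ge1$ there is a $T_r$ such that
$$f(x)\ge\exp(-4^{-r}\sqrt{T_r})\ \text{ for }|x-x_0|\le T_r+1,\qquad N_r:=\lfloor2^{-r}\sqrt{T_r/L}\rfloor\ge2^r .$$
Put $\kappa^{(r)}=4^{-r}/N_r$ and $\kappa_j=\sum_{r:N_r\ge j}\kappa^{(r)}$. The sequence $(\kappa_j)$ is positive and nonincreasing, and $\sum_j\kappa_j=\sum_r4^{-r}<\infty$. Let $k$ be the kernel of Lemma 3.

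We apply Lemma 4 with
$$n=\lfloor e^{N_r/5}\rfloor,\quad j=N=N_r,\quad\kappa=\kappa^{(r)},\quad T=T_r,\quad\gamma=\tfrac12\exp(-4^{-r}\sqrt{T_r}).$$
We have $\sqrt T\le2^{r+1}\sqrt L\,N$, so $T\le4LN^4\le n$ for large $r$. The first part of (18) follows from (17). Since $\kappa T/N\ge L$ and $N/\kappa\le N^4$, (17) also bounds the integral in (18) by $CN^4e^{-N}$. This is at most $n^{-2}$ for large $r$. Hence
$$R_n(k,F)\ge c\exp\big(-2^{1-r}\sqrt L\,N_r\big)=n^{-o(1)}$$
along this sequence of sample sizes. As $R_n\le1$, the result follows. □

COROLLARY 1. *Let $F$ have a unimodal density $f$ that is continuous and positive near $x_0$. The following statements are equivalent, where $k$ ranges over the kernels satisfying Condition 1:*

(a) *Condition 2 holds;*

(b) *for some $c>0$, $\min\{f(-x),f(x)\}\le e^{-c\sqrt x}$ for all large $x$;*

(c) *$R_n(k,F)=O(n^{-1/3})$ for every $k$;*

(d) *for every $k$ there is a $\gamma>0$ with $R_n(k,F)=O(n^{-\gamma})$.*

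PROOF. For large $T$, unimodality gives
$$\tau(T)\le\min\{f(-T),f(T)\}=\inf_{|x|\le T}f(x).$$
So (b) implies (a), and the failure of (b) implies (19). Theorem 1 shows that (a) implies (c), which implies (d). Theorem 2 shows that (d) implies (b). □

The last theorem describes the possible lower bounds on the heavy side of the threshold.

THEOREM 3. *Let $F$ have a density $f$ that is continuous near $x_0$, and let $(r_n)$ be a nonincreasing sequence in $(0,1)$. Suppose that, for some positive constants $c$ and $C$, one of the following holds.*

(a) *For some $\alpha>1$, $c(1+|x|)^{-\alpha}\le f(x)\le C(1+|x|)^{-\alpha}$ on $\mathbb R$. In this case put $u_n=r_n^{1/\alpha}$.*

(b) *For some $0<\beta<1/2$, $f(x)\ge ce^{-C|x|^\beta}$ on $\mathbb R$ and $\tau(T)\le Ce^{-cT^\beta}$ for $T\ge0$. In this case put $u_n=(\log(1/r_n))^{-(1-\beta)/\beta}$.*

*Then some kernel satisfying Condition 1 has $R_n(k,F)\ge r_n$ for all large $n$ if and only if*
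$$\sum_nu_n/n<\infty.\tag{20}$$

PROOF. Suppose that (20) holds. Put $n_j=\lceil e^{(j-1)/5}\rceil$ and $b_j=u_{n_j}+j^{-2}$. The sequence $(b_j)$ is nonincreasing, and it is summable by condensation. Choose $\eta_r>0$ with $\sum_j\min(b_j,\eta_r)\le2^{-r}$, and put $\kappa_j=\sum_{r\ge1}\min(b_j,\eta_r)$. Then $(\kappa_j)$ is nonincreasing, $\sum\kappa_j\le1$ and $\kappa_j/b_j\to\infty$.

Let $k$ be the kernel of Lemma 3. In Lemma 4 take $j=\lceil5\log n\rceil$, $\kappa=\kappa_j$ and $T=n$. Since $n\ge n_j$, we have $\kappa/u_n\to\infty$. In both cases below, $N/\kappa$ is bounded by a power of $\log n$. The second part of (18) then holds for large $n$, by (7) and (17).

In case (a), take $N=1$. Then
$$\Psi_{\kappa,1}(x)\le C(1+\kappa|x-x_0|)^{-\alpha}\le C'\kappa^{-\alpha}f(x).$$
So $R_n\ge c\kappa^\alpha$, which exceeds $r_n$ for large $n$.

In case (b), (7) and (17) give a constant $C_1$ such that
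$$\Psi_{\kappa,N}(x)\le\exp\big(C_1N-N^{1-\beta}\kappa^\beta|x-x_0|^\beta\big).$$
Take $N=\lceil K\kappa^{-\beta/(1-\beta)}\rceil$ with $K$ a sufficiently large constant. Then $\Psi_{\kappa,N}\le Ce^{C_1N}f$, and therefore
$$\log(1/R_n)\le C\kappa^{-\beta/(1-\beta)}=o\big(\log(1/r_n)\big).$$

For the converse, let $k$ be any kernel. We will show that, for large $n$,
$$R_n^{1/\alpha}\le C\big(m_n+n^{-1/(3\alpha)}\big)\quad\text{in case (a)},\tag{21}$$
$$\big(\log(1/R_n)\big)^{-(1-\beta)/\beta}\le C\big(m_n+(\log n)^{-(1-\beta)/\beta}\big)\quad\text{in case (b)}.\tag{22}$$
Since $(1-\beta)/\beta>1$, these bounds and (13) imply (20) whenever $r_n\le R_n$ for large $n$.

In case (b), let $\bar m_n=m_n+(\log n)^{-(1-\beta)/\beta}$ and $T=(c_0/\bar m_n)^{1/(1-\beta)}$, where $0<c_0\le1$. Then $T\to\infty$, $T^\beta\le\log n$ and $Tm_n\le c_0T^\beta$. The last factor in (14) is at most $Ce^{-c_1T^\beta}$, with $c_1>0$ independent of $c_0$. For $c_0\le c_1/40$, (14) and (16) give $R_n\le Ce^{-c_2T^\beta}$ for some $c_2>0$. This is (22).

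In case (a), restrict the minimization defining $F_n^\circ$ to $\mathcal N(F)$. The bounds (3) and (16) remain valid on $\mathcal N(F)$, and the measure $\nu$ in Lemma 1 now satisfies $|\nu|(dx)\le f(x)\,dx$. Fix an integer $N>\alpha-1$. For $0<h\le1$,
$$\Big|\sum_{j=0}^N(-1)^j\binom Nj\hat\nu(i\xi+ijh)\Big|\le\int|1-e^{-ihx}|^Nf(x)\,dx\le Ch^{\alpha-1}.$$
Let $t$ be large, suppose $m=m(t)>0$, and let $\xi\in B_t$. The set of $h\in(0,2Nm)$ for which one of $\xi+h,\dots,\xi+Nh$ lies in $B_t$ has measure at most $Nm$. For the other $h$, all these points lie in $U_t$. Averaging over those $h$ and using (9) gives
$$|\hat\nu(i\xi)|\le C\big(m^{\alpha-1}+m^{-1}\varepsilon e^t\big).$$
Thus (10) yields $\|l*l*\Delta\|_\infty\le C(m^\alpha+\varepsilon e^t)$, which is also true if $m=0$. With $t=(\log n)/20$, (3) and (16) give $R_n\le C(m_n^\alpha+n^{-1/3})$. This is (21). □

REMARK 2. By (13), (21) and (22), every kernel has $R_n=o((\log n)^{-\alpha})$ in case (a), and $\log(1/R_n)/(\log n)^{\beta/(1-\beta)}\to\infty$ in case (b). By Theorem 3, neither exponent can be increased. The Cauchy example in Section 1 is case (a) with $\alpha=2$.

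**5. Discussion.** The square root comes from the balance in (14). The frequencies that the kernel suppresses by a power of $n$ form a set of measure $o(1/\log n)$. If one tail of $F$ may be cut off at distance $T$, recovering these frequencies costs a factor $\exp\{o(T/\log n)\}$. This factor is $n^{o(1)}$ as long as $T=O(\log^2n)$. Condition 2 says that a tail is polynomially small in $n$ at that distance.

The same threshold applies to the tail of the kernel. Hardy's condition $Ee^{c\sqrt Y}<\infty$ implies that $k$ is determined by its moments; see Lin (2017). Suppose the left tail of $X$, the right tail of $X$ and the tail of $Y$ are bounded by stretched exponentials, with three positive exponents. If any one exponent is at least $1/2$, Theorem 1 gives (1). If all three are below $1/2$, Theorem 2 gives a pair $(k,F)$ obeying the bounds for which no polynomial rate is attainable.

The kernels in our lower bounds are special, since their characteristic functions have a zero of infinite order. They show what can be deduced from the jump and the smoothness of $k$ alone. The necessity of Condition 2 has been proved for unimodal densities. A density with long gaps in its support can violate both Condition 2 and (19), and we do not settle that case. Nor do we treat kernels with several jumps, or the computation of the pilot estimator.

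## APPENDIX

We prove Lemma 3. The integral in (12) is the one in Krein's criterion for the Stieltjes moment problem [Lin (2017)]. It is also familiar from the theory of boundary zeros of infinite order of analytic functions [Carleson (1952), Korenblum (1965)]. Here we need such a zero to have a prescribed depth and to belong to a probability density.

Put $\psi_1(x)=\psi(x)+3\log(1+x)$, so that $v=ce^{-\psi_1}$ on $[0,\infty)$. By (12), $\sum_j2^{-j}\psi_1(4^j)<\infty$. Choose positive integers $L_j$ with
$$\sum_j2^{-j}L_j<\infty,\qquad L_j/\psi_1(4^j)\to\infty .$$
Let $\Lambda$ be the list consisting of the numbers $4\kappa_j$ and of $L_j$ copies of $2^{-j}$, for $j\ge1$. Let $A$ be the sum of its entries, and let $N(u)$ be the number of entries that are at least $u$. Then $A<\infty$ and $N(u)\le A/u$. Define
$$Q(s)=\prod_{\lambda\in\Lambda}\frac s{s+\lambda}.$$
This function is analytic off the segment $[-A,0]$ and tends to $1$ at infinity.

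We use three bounds on the modulus of a factor. It is at most $1$ if $\operatorname{Re}s\ge0$. It is at most $1/3$ if $\lambda\ge4|s|$. Finally, if $s=-y+i\xi$ with $y\ge0$ and $\xi\neq0$, then $|s|^2\le|s+\lambda|^2+2\lambda y$, so
$$\Big|\frac s{s+\lambda}\Big|\le\exp(\lambda y/\xi^2).\tag{23}$$

For $x\ge0$ let
$$q(x)=\frac1{2\pi i}\oint Q(s)e^{sx}\,ds,$$
where the contour encircles $[-A,0]$, and put $q=0$ on $(-\infty,0)$. Expanding $Q$ at infinity shows that $q$ is real and smooth on $[0,\infty)$, and that $1+\hat q=Q$ for large $\operatorname{Re}s$. We claim that
$$|q(x)|+|q'(x)|\le Cv(x),\qquad x\ge0.\tag{24}$$

Let $x\ge1$, $\xi_0=\sqrt{2A/x}$ and $N=N(8\xi_0)$. Then $N\le x\xi_0/16$. Deform the contour into the segment $[-i\xi_0,i\xi_0]$ and the two half lines $s=-y\pm i\xi_0$, $y\ge0$. The contour may pass through the origin because $Q$ is bounded in the right half plane.

On the segment, $|Q(s)|\le e^{-N}$. On the half lines, (23) gives $|Q(s)e^{sx}|\le e^{-xy/2}$. For $y\le\xi_0$ we gain an additional factor $e^{-N}$, since $|s|\le2\xi_0$. For $y\ge\xi_0$ we have $xy/4\ge N$. Hence $|Q(s)e^{sx}|\le e^{-N-xy/4}$ on both half lines, and
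$$|q(x)|+|q'(x)|\le Ce^{-N}.$$
For large $x$, choose $j$ with $2^{-j-1}<8\xi_0\le2^{-j}$. Then $N\ge L_j$ and $x\le512A\,4^j$. Concavity gives $\psi_1(x)\le C\psi_1(4^j)$, so $N\ge\psi_1(x)$ for large $x$. This proves (24). In particular $q$ is integrable, and $1+\hat q=Q$ on the closed right half plane, with $Q(0)=0$.

For $\omega\ge1$ put $q_\pm(x)=e^{\pm i\omega x}q(x)$ and
$$k_1=v+v*q_++v*q_-+v*q_+*q_- .$$
This function is real and smooth on $[0,\infty)$. Since $\psi$ is subadditive and has a bounded derivative, $v*v\le Cv$ and $|v'|\le Cv$ on $(0,\infty)$. Integrating by parts in
$$v*q_\pm(x)=\int_0^xe^{\pm i\omega y}q(y)v(x-y)\,dy$$
and using (24), we get $|v*q_\pm|\le Cv/\omega$. Therefore $|k_1-v|\le Cv/\omega$, with $C$ independent of $\omega$. Differentiating the factor $v$ in each convolution also gives $|k_1'|\le Cv$ on $(0,\infty)$.

For large $\omega$ it follows that $\int k_1\ge1/2$, and that $k=k_1/\int k_1$ is a density satisfying Condition 1 and $|k-v|\le\eta v$. Finally,
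$$\hat k_1(s)=\hat v(s)\,Q(s-i\omega)\,Q(s+i\omega).$$
All three factors have modulus at most $1$ on the imaginary axis. For $|\xi|\le\kappa_j$, the entries $4\kappa_1,\dots,4\kappa_j$ of $\Lambda$ give $|Q(i\xi)|\le e^{-j}$. This proves the bound on $\hat k$. □
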